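# Condensation in Clustering under Sparse Fusion Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

One can cluster $m$ points in $\mathbb R^d$ by moving them as little as possible while requiring that $L$ pairs coincide. Convex clustering relaxes this constraint, and the proximal distance method replaces it by a squared distance penalty with constant $\rho$. We determine the global minimizers asymptotically, for every $\rho\in(0,\infty]$, when $d\ge 3$ and the points are sampled from a uniformly continuous density. Under the hard constraint, small values of $L$ produce isolated pairs. At an explicit threshold of order $m^{4/(d+2)}$, a single large cluster appears at a mode and at once supplies a fraction $\theta_c$ of the fused pairs. Here $\theta_c$ is the root in $(0,1)$ of $(1-\theta)^2(1+\theta)^d=1$. The same jump occurs for finite $\rho$, and its size depends on neither $\rho$ nor the density. Past a second sharp threshold, of order $m^{4/d}$, and up to a constant multiple of $m^2$, the solution for $L=\binom q2$ is exactly the least trimmed squares subset of size $q$ together with singletons. We also show that the proximal distance iterates can miss the minimum by a polynomial factor, and that this can be an advantage. They identify $K$ planted groups at constant separation, whereas the global minimizer can require separation of order $K^{1/4}$.

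## 1. Introduction

Fusion methods cluster the columns $x_1,\dots,x_m\in\mathbb R^d$ of a matrix $X$ by giving each $x_i$ its own centroid $u_i$ and encouraging centroids to coincide. The most direct formulation minimizes $\frac12\|U-X\|_F^2$ subject to at most $k$ of the differences $u_i-u_j$ being nonzero. Landeros et al. (2020) treat this problem through the penalized objective

$$h_{\rho,k}(U)=\frac12\|U-X\|_F^2+\frac\rho2\operatorname{dist}(UD,S_k)^2 .$$

The fusion matrix $D$ forms all pairwise differences, and $S_k$ is the set of matrices with at most $k$ nonzero columns. They send $\rho$ toward $\infty$, decrease $k$ in steps, and read candidate clusterings from the resulting path. What is the path of *global* minimizers that this search tries to follow? One might expect small clusters to merge gradually into larger ones. We show that this picture is wrong in three or more dimensions.

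The constrained problem goes back at least to Hocking et al. (2011) and Lindsten et al. (2011), who obtain convex clustering as its relaxation. The relaxation is well studied. Its path is continuous (Chi and Lange, 2015), and its population behavior has been examined by Radchenko and Mukherjee (2017) and Dunlap and Mourrat (2024). For the nonconvex problem, Yagishita and Gotoh (2021) prove an exact penalty theorem and convergence of ADMM to local optima, while Landeros et al. (2020) prove convergence to stationary points. We know of no earlier description of the global minimizers. Consistency theory for $K$-means (Pollard, 1981) and trimmed $K$-means (Cuesta-Albertos et al., 1997) does not supply one, because here the number of clusters is unrestricted.

Our answer resembles droplet formation in statistical physics. Biskup et al. (2002) show that a supersaturated vapor divides its excess particles between background fluctuations and one droplet, which is born with a universal fraction of the excess. We borrow their plan of excluding intermediate scales and reducing to a scalar problem. Chatterjee and Harel (2020) find a related localization in random geometric graphs conditioned to have too many edges. Both results concern rare events. Ours concerns optimization on a typical sample, and the competing costs and the estimates differ.

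### 1.1 Framework

We use unit weights on all pairs and set $L=\binom m2-k$. Then

$$2h_{\rho,k}(U)=\sum_i\|x_i-u_i\|^2+\rho\sum_{\{i,j\}\in G}\|u_i-u_j\|^2, \tag{1}$$

where the *active graph* $G$ consists of the $L$ closest pairs of centroids. The value $\rho=\infty$, with $\infty\cdot0=0$, gives the constrained problem. That problem is the same for all strictly positive weights.

A *cluster* is a maximal set of indices with a common centroid. When $\rho=\infty$, a cluster $Q$ with mean $\bar x_Q$ costs

$$W(Q)=\sum_{i\in Q}\|x_i-\bar x_Q\|^2=\frac1{|Q|}\sum_{\{i,j\}\subset Q}\|x_i-x_j\|^2. \tag{2}$$

For finite $\rho$ centroids need not coincide, so we call any set of indices whose centroids have diameter at most $\delta$ a *$\delta$-cluster*.

Except in Proposition 5.2, the dimension $d\ge3$ is fixed, and the $x_i$ are independent draws from a distribution $P$ with uniformly continuous density $p$. Such a density vanishes at infinity and attains its maximum. Let $\omega$ be the volume of the unit ball, and put

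$$M=\max p,\qquad I=\int p^2,\qquad \beta=1+\frac2d,\qquad \kappa=\frac1{2+1/\rho}.$$

Note that $\beta<2$. Finally, define the real number $q>1$ by $q(q-1)=2L$.

### 1.2 Contributions

**(a)** Proposition 3.2 gives the minimum value and the structure of every global minimizer for all $\rho\in(0,\infty]$ and $\log^3m\le q=o(m)$. One scalar parameter governs the answer, and the largest cluster jumps when this parameter crosses an explicit constant.

**(b)** Proposition 4.1 locates the sharp threshold beyond which the constrained problem reduces exactly to least trimmed squares. Proposition 4.2 extends the reduction to a fixed positive fraction of fused pairs.

**(c)** Proposition 5.1 shows that the unaccelerated proximal distance iterates do not make the jump.

**(d)** Proposition 5.2 gives a sharp separation condition for the global minimizer to recover equal planted groups, and a much weaker sufficient condition for the iterates.

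All proofs appear in Section 8.

## 2. Two Ways to Fuse

Randomness enters through three counts. Let $\nu(B)$ be the number of sample points in a closed ball $B$. Let $N_A(t)$ be the number of unordered pairs of sample points in a set $A$ at distance at most $t$. Let $T(t)$ be the number of ordered triples of distinct sample points whose last two members lie within distance $t$ of the first. We call $A$ *admissible* if it is $\mathbb R^d$ or the complement of a ball with rational center and radius, and we write $I_A=\int_Ap^2$.

**Proposition 2.1.** *There are events $\Omega_m$, with probability tending to 1, on which the sample points are distinct and the following statements hold along every sequence of samples $X\in\Omega_m$ with $m\to\infty$.*

*(a) For each $\epsilon>0$ there is a constant $C_\epsilon$ such that $|\nu(B)-mP(B)|\le\epsilon mP(B)+C_\epsilon\log m$ for all balls $B$.*

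*(b) If $A$ is a fixed admissible set, $t\to0$, and $m^2t^d\ge\log m$, then $N_A(t)=\frac12m^2\omega t^d\,[I_A+o(1)]$.*

*(c) If $m^{-2/d}\le t\le1$, then $T(t)\le m^3t^{2d}\log^2m$.*

All later asymptotic statements refer to an arbitrary such sequence of samples. The parameters $k$ and $\rho$ and the choice of minimizer may depend on the sample. Our results therefore hold uniformly along the solution path, and we may pass to subsequences in proving them. Implied constants may depend on $p$.

The first way to create fused pairs is to collapse a ball of points.

**Proposition 2.2.** *Suppose $n/\log m\to\infty$, put $s=[n/(m\omega M)]^{1/d}$, and let $c\in\mathbb R^d$ vary arbitrarily with $m$.*

*(a) If $|Q|=n$ and $\max_{i\in Q}\|u_i-c\|=o(s)$, then*
$$\sum_{i\in Q}\|x_i-u_i\|^2\ge[1-o(1)]\,ns^2/\beta .$$
*If in addition $n=o(m)$ and the sum is $[1+o(1)]ns^2/\beta$, then $p(c)\to M$.*

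*(b) If $n=o(m)$ and $p(c)\to M$, then the $n$th nearest sample point to $c$ lies at distance $[1+o(1)]s$. The squared distances of the $n$ nearest points sum to $[1+o(1)]ns^2/\beta$.*

The second way is to fuse many close pairs separately. The Cauchy-Schwarz inequality gives

$$\|x_i-u_i\|^2+\|x_j-u_j\|^2+\rho\|u_i-u_j\|^2\ge\kappa\|x_i-x_j\|^2, \tag{3}$$

with equality for suitable $u_i$ and $u_j$. To sum these costs, define

$$t_\ell=\Big(\frac{2\ell}{m^2\omega I}\Big)^{1/d},\qquad \Gamma(\ell)=\frac{\ell\,t_\ell^2}{\beta}.$$

**Proposition 2.3.** *Suppose $\ell/\log m\to\infty$ and $\ell=o(m^2)$. The squared lengths of any $\ell$ distinct pairs of sample points sum to at least $[1-o(1)]\Gamma(\ell)$. A fixed admissible set $A$ with $I_A>0$ contains $\ell$ pairs whose sum is at most $[1+o(1)](I/I_A)^{2/d}\Gamma(\ell)$. These pairs can be chosen disjoint if $\ell\le m^{0.9}$.*

As functions of the number of pairs created, the first cost is concave with exponent $\beta/2$, and the second is convex with exponent $\beta$. Their competition drives everything that follows.

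## 3. Asymptotic Analysis: The Jump

Define

$$r=\Big(\frac q{m\omega M}\Big)^{1/d},\qquad E=\frac{qr^2}\beta,\qquad \Lambda=\frac\kappa2\,q^\beta\Big(\frac M{mI}\Big)^{2/d}.$$

Thus $r$ and $E$ are the radius and cost of one cluster at a mode that supplies all $L$ pairs. The cost of using only close pairs is $\kappa\Gamma(L)\sim\Lambda E$. Giving a fraction $\theta$ of the pairs to the cluster leads to the functions

$$F_\Lambda(\theta)=\theta^{\beta/2}+\Lambda(1-\theta)^\beta,\qquad \Psi(\Lambda)=\min_{0\le\theta\le1}F_\Lambda(\theta).$$

**Proposition 3.1.** *The equation $(1-\theta)^2(1+\theta)^d=1$ has a unique root $\theta_c$ in $(0,1)$. Put*
$$\Lambda_c=\tfrac12(1+\theta_c)\,\theta_c^{1/d-1/2}.$$
*For $\Lambda\ne\Lambda_c$, the function $F_\Lambda$ has a unique minimizer $\theta(\Lambda)$. It equals 0 for $\Lambda<\Lambda_c$ and increases from $\theta_c$ to 1 on $(\Lambda_c,\infty)$. The minimizers at $\Lambda_c$ are 0 and $\theta_c$.*

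Set $\theta(\infty)=1$. Our main result says that no other arrangement of the centroids does better.

**Proposition 3.2.** *Suppose $\log^3m\le q=o(m)$, $\rho\in(0,\infty]$, and $\Lambda\to\lambda\in[0,\infty]$. Let $U$ be any global minimizer of $h_{\rho,k}$. Let $\delta=o(r)$, and assume $\delta/r^2\to\infty$ if $\rho$ is finite. Then*

*(a) $2h_{\rho,k}(U)=[1+o(1)]\,E\,\Psi(\Lambda)$.*

*If $\lambda\ne\Lambda_c$ and $\theta=\theta(\lambda)$, the following also hold.*

*(b) A largest $\delta$-cluster $Q$ has $[\sqrt\theta+o(1)]q$ members, and every $\delta$-cluster disjoint from $Q$ has $o(q)$ members.*

*(c) If $\theta>0$, then $p(u_i)\to M$ uniformly over $i\in Q$.*

*(d) If $\rho=\infty$, then there are $[1-\theta+o(1)]L$ clusters of size two.*

*If $\lambda=\Lambda_c$, every subsequence has a further subsequence along which (b) through (d) hold with $\theta=0$ or with $\theta=\theta_c$.*

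For $\rho=\infty$ we may take $\delta=0$. The jump then occurs at

$$q_c=(4\Lambda_c)^{d/(d+2)}(mI/M)^{2/(d+2)},$$

that is, at $L$ of order $m^{4/(d+2)}$. Just before the jump there are about $L$ clusters of size two, and just after it there are about $(1-\theta_c)L$. The new cluster has only $O(\sqrt L)$ members, so it cannot have absorbed the missing pairs. They have been split apart. Hence the optimal path is far from hierarchical.

## 4. Asymptotic Analysis: Exact Solutions

In this section $\rho=\infty$ and $q$ is an integer. Call a partition *trimmed* if it consists of one cluster of size $q$ and $m-q$ singletons. When such a partition is optimal, its cluster minimizes $W$ over all subsets of size $q$. Its centroid is then the least trimmed squares estimate of location (Rousseeuw, 1984), or trimmed 1-mean (Cuesta-Albertos et al., 1997). Put

$$q_*=2\beta\Big(\frac{mI}{2M}\Big)^{2/d}.$$

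**Proposition 4.1.** *Suppose $\log^3m\le q=o(m)$. If $\liminf q/q_*>1$, then for large $m$ every global minimizer is trimmed. If $\limsup q/q_*<1$, then for large $m$ none is.*

Because this holds along every sequence, each $\epsilon>0$ admits a constant $a_0>0$ with the following property. With probability tending to 1, all minimizers are trimmed for all integers $q$ between $(1+\epsilon)q_*$ and $a_0m$.

To test a specific fraction $q/m$, define the population trimmed cost

$$\varphi(b)=\inf_c\int_0^\infty\big[b-P(B(c,s))\big]_+\,2s\,ds,\qquad 0<b<1,$$

where $B(c,s)$ is the closed ball with center $c$ and radius $s$.

**Proposition 4.2.** *Suppose $q/m\to a\in(0,1)$ and $\varphi(b)/b^2>\varphi(a)/a^2$ for all $b\in(0,a)$. Then for large $m$ every global minimizer is trimmed.*

## 5. Proximal Distance Iterates

The majorization-minimization (MM) algorithm of Landeros et al. (2020) takes $U_{n+1}$ to minimize

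$$\tfrac12\|U-X\|_F^2+\tfrac{\rho_n}2\|UD-\mathcal P_{S_k}(U_nD)\|_F^2 ,$$

where $\mathcal P_{S_k}$ denotes projection. We start at $U_0=X$ and omit acceleration. The schedule $\rho_n\in(0,\infty)$ and the rule for breaking ties are arbitrary.

**Proposition 5.1.** *Fix $\epsilon\in(0,1)$, and suppose $q\ge\log^3m$ and $L\le m^{1-\epsilon}$. With probability tending to 1, no MM iterate or limit point $U$ has a cluster with more than $1+1/\epsilon$ members. Moreover, for every such $U$ and every $\rho\in(0,\infty]$,*
$$\frac{h_{\rho,k}(U)}{\min h_{\rho,k}}\ge[1-o(1)]\frac{\Lambda}{\Psi(\Lambda)}\ge[1-o(1)]\Lambda .$$

For $\rho\ge1$ and $L$ of order $m^{1-\epsilon}$, the right side has order $m^{1/2-1/d-\epsilon\beta/2}$. The next result shows that failure to optimize can be useful. It is deterministic and holds in any dimension.

**Proposition 5.2.** *Suppose the data form $K\ge2$ groups of $n\ge2$ points. Assume that squared distances are at most 1 within groups and at least $\sigma$ between groups. Give $L$ its true value $K\binom n2$, and put $\sigma_0=1+(q-1)/n$.*

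*(a) If $\sigma>2$, then the active graph of every MM iterate consists exactly of the within-group pairs.*

*(b) If $\sigma>\sigma_0$, then the true partition is the unique solution of the constrained problem.*

*(c) If $q/n$ is an integer and $1\le\sigma<\sigma_0$, then there are such data in $\mathbb R^{m+K}$ for which the true partition is not optimal.*

Since $\sigma_0$ has order $\sqrt K$, guaranteed recovery by the global minimizer requires a distance ratio of order $K^{1/4}$. This is an analog of the resolution limit for modularity found by Fortunato and Barthélemy (2007).

## 6. Numerical Examples

Table 1 lists the constants of Proposition 3.1. In four dimensions, $\theta_c=(\sqrt5-1)/2$.

| $d$ | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| $\theta_c$ | 0.389 | 0.618 | 0.755 | 0.839 | 0.966 |
| $\Lambda_c$ | 0.813 | 0.912 | 0.955 | 0.975 | 0.997 |

*Table 1: Size and location of the jump.*

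For a Gaussian density $I/M=2^{-d/2}$, so the two thresholds are

$$q_c=(2\Lambda_c)^{d/(d+2)}m^{2/(d+2)},\qquad q_*=\beta(m/2)^{2/d}.$$

For a standard Gaussian, Proposition 4.2 applies whenever $a\le\Pr(\chi^2_d\le2d-4)$. To see this, note that among balls of a given radius, the one centered at the origin has the greatest mass. If $Y\sim\chi_d^2$ and $b=\Pr(Y\le y)$, it follows that $\varphi(b)=\mathbb E(Y;\,Y\le y)$ and $\varphi'(b)=y$. Hence $\varphi(b)/b^2$ strictly decreases as long as $\mathbb E(Y\mid Y\le y)>y/2$. For $0<z<y/2$ and $y\le2d-4$, the log ratio of the density of $Y$ at $y/2+z$ and $y/2-z$ is

$$\Big(\frac d2-1\Big)\log\frac{y+2z}{y-2z}-z>\Big(\frac{2d-4}y-1\Big)z\ge0,$$

which gives the required inequality. In ten dimensions this covers every $a\le0.9$, or up to 81% of all pairs fused.

## 7. Discussion

A cluster of $n$ points earns about $n^2/2$ fused pairs at a cost proportional to $n^{1+2/d}$. When $d\ge3$, large clusters are therefore cheaper per pair than moderate ones, and only accidental close pairs can compete with them. Over the range of Proposition 3.2, the sparsity constraint creates at most one cluster of size comparable to $q$, however many modes the density has.

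The jump also occurs along the annealing path. If $m^{4/(d+2)}\ll L\ll m^2$, it takes place at $\rho\sim2\Lambda_c(mI/M)^{2/d}q^{-\beta}$, which tends to 0. The global minimizer has thus already condensed at the customary starting value $\rho=1$. Proposition 5.2 suggests that good clusterings found by the proximal distance method can owe more to the starting point than to the objective. Selecting among several runs by objective value can make the clustering worse.

Our analysis has limits. It assumes that all pairs enter the fusion matrix, and it does not cover nearest neighbor weights. It gives no finite-sample error rates and does not decide which phase wins at $\Lambda_c$. Section 5 does not treat the accelerated or steepest descent variants. Finally, the cost of a large cluster is linear in its number of pairs when $d=2$, and we leave that borderline case open.

## 8. Proofs

### 8.1 Proposition 2.1

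The sample points are almost surely distinct. For (a) we use the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of sets with shatter coefficient $\mathcal S$ and empirical measure $P_m$, they state that with probability at least $1-2\alpha$, every set in the class satisfies

$$|P_m(B)-P(B)|^2\le\frac4m\max\{P_m(B),P(B)\}\log\frac{4\mathcal S(2m)}\alpha .$$

Balls have polynomial shatter coefficients. With $\alpha=1/m$, the deviation $\Delta=|\nu(B)-mP(B)|$ obeys $\Delta^2\le C[mP(B)+\Delta]\log m$. This implies (a).

For (b), the bound $p\le M$ gives $\operatorname{Var}N_A(t)=O(m^2t^d+m^3t^{2d})$. By Chebyshev's inequality, a deviation from the mean exceeding $\epsilon m^2t^d$ has probability $O(m^{-2}t^{-d}+m^{-1})$. Sum this bound over the grid $t^d=(1+\epsilon)^jm^{-2}\log m$, $j\ge0$, stopping when $t$ first exceeds 1. The sum tends to 0. Between grid points $N_A$ is monotone, and its mean changes by $O(\epsilon m^2t^d)$. Therefore

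$$\sup_{m^{-2}\log m\le t^d\le1}\frac{|N_A(t)-\mathbb EN_A(t)|}{m^2t^d}\to0$$

in probability. Enumerate the admissible sets, and require on $\Omega_m$ that the first $j_m$ suprema be at most $1/j_m$, where $j_m\to\infty$ sufficiently slowly. Dominated convergence gives $\mathbb EN_A(t)=\frac12m^2\omega t^d[I_A+o(1)]$ as $t\to0$.

For (c), note that $\mathbb ET(t)\le m^3(\omega Mt^d)^2$. Apply Markov's inequality at the $O(\log m)$ dyadic values of $t$ and use monotonicity. The failure probability is $O(1/\log m)$. ∎

### 8.2 Proposition 2.2

The squared distances from $c$ to its $n$ nearest sample points sum to

$$ns^2\int_0^\infty\Big[1-\frac{\nu(B(c,zs))}n\Big]_+2z\,dz. \tag{4}$$

For fixed $z$, Proposition 2.1(a) gives $\nu(B(c,zs))/n\le z^d+o(1)$. Since $\int_0^1(1-z^d)2z\,dz=1/\beta$, Fatou's lemma proves the lower bound when all $u_i=c$.

If $n=o(m)$, uniform continuity gives $\nu(B(c,zs))/n=z^dp(c)/M+o(1)$. Along a subsequence on which $p(c)$ has a limit below $M$, the lower limit of the integral exceeds $1/\beta$. This completes (a) when all $u_i=c$. Replacing $c$ by the $u_i$ changes the square root of the sum by $o(s\sqrt n)$, so (a) holds in general.

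If $p(c)\to M$, the same count locates the $n$th nearest point, and bounded convergence in (4) proves (b). ∎

### 8.3 Proposition 2.3

For fixed $z>0$, Proposition 2.1(b) gives $N_A(zt_\ell)/\ell\to z^dI_A/I$. The calculation in (4) then shows that the $\ell$ shortest pairs in $A$ have squared lengths summing to $[1+o(1)](I/I_A)^{2/d}\Gamma(\ell)$. The choice $A=\mathbb R^d$ yields the lower bound.

For disjointness, fix $z_0>(I/I_A)^{1/d}$. Delete each pair of length at most $z_0t_\ell$ that shares a point with another such pair. When $\ell\le m^{0.9}$, this removes at most $T(z_0t_\ell)=O(\ell^2m^{-1}\log^2m)=o(\ell)$ pairs. The limiting counts are unchanged, and the same calculation applies to the survivors. ∎

### 8.4 Proposition 3.1

We have

$$F_\Lambda'(\theta)=\beta(1-\theta)^{\beta-1}[g(\theta)-\Lambda],\qquad g(\theta)=\tfrac12\theta^{\beta/2-1}(1-\theta)^{1-\beta}.$$

Because $1<\beta<2$, the function $\log g$ is strictly convex and tends to $\infty$ at both ends of $(0,1)$. Any nonzero minimizer of $F_\Lambda$ must therefore be the larger of two roots of $g=\Lambda$. This root increases continuously to 1 with $\Lambda$.

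The ratio $\theta^{\beta/2}/[1-(1-\theta)^\beta]$ tends to $\infty$ at 0, so it attains a positive minimum $\Lambda_c$ on $(0,1]$. Zero is the unique minimizer of $F_\Lambda$ below $\Lambda_c$ and is not a minimizer above $\Lambda_c$. At $\Lambda_c$ it ties with an interior point $\theta_c$. The equations $F_{\Lambda_c}(\theta_c)=\Lambda_c=g(\theta_c)$ reduce to $(1+\theta_c)(1-\theta_c)^{2/d}=1$ and the stated formula for $\Lambda_c$. The root is unique because $d\log(1+\theta)+2\log(1-\theta)$ is strictly concave and vanishes at 0. ∎

### 8.5 Proposition 3.2

Write $H=2h_{\rho,k}(U)$, $e_i=\|x_i-u_i\|^2$, and $\tau=t_L$. The definitions give

$$\tau\asymp r^2,\qquad m\tau^d\asymp qr^d\asymp L/m,\qquad L\tau^2\asymp E^2,\qquad \Lambda\asymp\kappa E. \tag{5}$$

After passing to a subsequence, $\rho$ is always finite or always infinite. We may likewise assume that we are always in the *sparse case* $L\le m^{0.9}$ or always in the *dense case* $L>m^{0.9}$. In the dense case, $E\asymp q^\beta m^{-2/d}\ge m^{0.45-1.1/d}\ge m^{1/12}$.

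*Step 1: an upper bound.* Fix a trial fraction $\vartheta\in[0,1]$, taking $\vartheta=1$ if $\lambda=\infty$ and $\vartheta=0$ if $\lambda=0$. Fix a small rational ball with a mode in its interior, and let $A$ be its complement.

If $\vartheta>0$, move to the mode the $\lceil\sqrt\vartheta q\rceil+1$ sample points nearest to it. By Proposition 2.2(b), these points eventually lie outside $A$. They supply at least $\vartheta L$ fused pairs at cost $[1+o(1)]\vartheta^{\beta/2}E$.

If $\vartheta<1$, take $\lceil(1-\vartheta)L\rceil$ pairs in $A$ from Proposition 2.3. In the sparse case choose them disjoint and attain equality in (3). In the dense case leave their points unmoved, at a cost of $\rho\|x_i-x_j\|^2$ per pair. Here $\Lambda$ is bounded and $E\to\infty$, so (5) forces $\kappa\to0$ and $\rho\sim\kappa$. In both cases the pairs cost at most $[1+o(1)](I/I_A)^{2/d}(1-\vartheta)^\beta\Lambda E$.

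Leave all other points unmoved, shrink the ball, and optimize over $\vartheta$. The function $\Psi$ is continuous, equals $\Lambda$ near 0, and tends to 1 at infinity. Hence

$$H\le[1+o(1)]E\Psi(\Lambda). \tag{6}$$

In particular, $H=O(E)$ and $H=O(\kappa L\tau^2)$.

*Step 2: division into cells.* Choose $\gamma\to\infty$ with $\gamma\le\min\{\log(1/r),\log m\}$. If $\rho$ is finite, require also that $\gamma\tau\le\delta$. We partition the indices into *cells* whose centroids have diameter at most $\gamma\tau$, in such a way that only $o(L)$ edges of the active graph $G$ join different cells.

For $\rho=\infty$ the clusters serve as cells. For finite $\rho$ we use the familiar device of a randomly shifted grid (Arora, 1998). Since $\rho\ge\kappa$, we have $\sum_G\|u_i-u_j\|^2=O(L\tau^2)$ and hence $\sum_G\|u_i-u_j\|=O(L\tau)$. A uniformly shifted grid of cubes of diameter $\gamma\tau$ separates $u_i$ from $u_j$ with probability at most $d\|u_i-u_j\|/(\gamma\tau)$. Some shift therefore cuts only $O(L/\gamma)$ edges. In either case every cell is a $\delta$-cluster.

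Call a cell *large* if its size exceeds

$$J=\gamma\,[m(\gamma\tau)^d+\log m],$$

and *small* otherwise. By (5), $J/q=O(\gamma^{d+1}r^d+q^{-1}\log^2m)\to0$.

For $n>J$ we have $n/\log m\ge\gamma$ and $(n/m)^{1/d}\ge\gamma^{1/d}\gamma\tau$. Proposition 2.2(a) thus applies uniformly to the large cells. Let their sizes be $n_1\ge n_2\ge\cdots$. Since $ns^2/\beta=E(n/q)^\beta$ and $\beta<2$,

$$\sum_{i\text{ in large cells}}e_i\ \ge\ [1-o(1)]E\sum_j(n_j/q)^\beta\ \ge\ [1-o(1)]E\Big[\sum_j(n_j/q)^2\Big]^{\beta/2}. \tag{7}$$

As $H=O(E)$, we may assume that $\sum_j(n_j/q)^2$ converges to a finite limit $\theta$. The large cells contain at most $[\theta+o(1)]L$ edges of $G$.

*Step 3: the small cells.* Let $Z$ be any set of $O(q)$ indices, and let $V$ be the union of $Z$ and the large cells. Let $G'$ consist of the edges of $G$ that lie within small cells and avoid $Z$. At most $J|Z|=o(L)$ edges within small cells meet $Z$, so $|G'|\ge[1-\theta-o(1)]L$. We claim that

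$$\sum_{i\notin V}e_i+\rho\sum_{G'}\|u_i-u_j\|^2\ \ge\ \big[(1-\theta)_+^\beta-o(1)\big]\Lambda E. \tag{8}$$

In the sparse case, $m(\gamma\tau)^d\to0$ and so $J=O(\log^2m)$. Since $H=O(L\tau^2)$, only $O(L/J^4)$ indices have $e_i>J^4\tau^2$. Discard the small cells containing them, at a loss of $O(L/J^2)$ edges. The sample points of each remaining small cell have diameter at most $2J^2\tau+\gamma\tau\le3J^2\tau$. The number of edges in remaining small cells of size at least three is thus at most

$$T(3J^2\tau)=O(J^{4d}L^2m^{-1}\log^2m)=o(L).$$

All but $o(L)$ edges of $G'$ are therefore cells of size two. These are disjoint, so we may sum (3) over them. Proposition 2.3 then gives (8).

In the dense case, the assumption $d\ge3$ gives

$$J/E=O(\gamma^{d+1}r^{d-2}+m^{-1/12}\log^2m)\to0 .$$

Put $\eta=(J/E)^{1/4}$. By (5) and $H=O(E)$, only $O(L/(\eta^2E))$ indices have $e_i>\eta^2\tau^2$. They meet $O(JL/(\eta^2E))=O(\eta^2L)$ edges of $G'$. On the remaining edges, Minkowski's inequality yields

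$$\Big(\sum\|u_i-u_j\|^2\Big)^{1/2}\ge\Big(\sum\|x_i-x_j\|^2\Big)^{1/2}-2\eta\tau\sqrt L .$$

The last term is $o(\sqrt{\Gamma(L)})$. Proposition 2.3 and the inequality $\rho\ge\kappa$ again give (8).

*Step 4: comparison of the bounds.* The sum of $\sum_{i\in V}e_i$ and the left side of (8) is at most $H$. We compare (7) and (8) with (6).

- If $0<\lambda<\infty$, then $\theta^{\beta/2}+\lambda(1-\theta)_+^\beta\le\Psi(\lambda)\le1$. Hence $\theta\le1$, and $\theta$ minimizes $F_\lambda$.
- If $\lambda=\infty$, then (8) forces $\theta\ge1$ and (7) forces $\theta\le1$.
- If $\lambda=0$, then $H=o(E)$ forces $\theta=0$, and (8) gives $H\ge[1-o(1)]\Lambda E$.

In each case the lower bound matches (6). This proves (a) and identifies $\theta$. It also shows that, for every choice of $Z$,

$$\sum_{i\in V}e_i=[\theta^{\beta/2}+o(1)]E. \tag{9}$$

*Step 5: structure.* By (7) and (9),

$$\theta+o(1)\le(n_1/q)^{2-\beta}\sum_j(n_j/q)^\beta\le(n_1/q)^{2-\beta}[\theta^{\beta/2}+o(1)].$$

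When $\theta>0$, the largest cell therefore has at least $[\sqrt\theta-o(1)]q$ members.

Conversely, let $Q$ be a largest $\delta$-cluster and $Q'$ a $\delta$-cluster disjoint from it. Because $\delta=o(r)$, Proposition 2.2(a) applies to either set whenever its size is at least a fixed positive multiple of $q$. The bound $H=O(E)$ shows that both sizes are $O(q)$. Taking $Z=Q\cup Q'$ in (9) gives

$$(|Q|/q)^\beta+(|Q'|/q)^\beta\le\theta^{\beta/2}+o(1).$$

This proves (b). If $\theta>0$, then (9) also shows that $Q$ asymptotically attains the bound in Proposition 2.2(a), with any of its centroids as $c$. This proves (c).

Finally let $\rho=\infty$. In the sparse case, Step 3 produced at least $[1-\theta-o(1)]L$ clusters of size two. In the dense case $\theta=1$ by (5), and this lower bound is trivial. If a cluster of size two exists, then exactly $L$ pairs are fused, since otherwise splitting it would lower the loss. The largest cluster accounts for $[\theta+o(1)]L$ of these pairs, which gives the matching upper bound in (d). ∎

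### 8.6 Proposition 4.1

The definition of $q_*$ is equivalent to $\Gamma(q)/2=(q/q_*)r^2$.

Suppose $\liminf q/q_*>1$. Then $\Lambda\to\infty$. By Proposition 3.2, the largest cluster $Q$ has $[1+o(1)]q$ members, and its mean $c$ satisfies $p(c)\to M$. If $|Q|\ge q$, the partition must be trimmed. Otherwise we could lower the loss by keeping $q$ members of $Q$ and making every other point a singleton.

Assume instead that $|Q|=q-j$ with $1\le j=o(q)$. Let $R$ be the distance from $c$ to its $q$th nearest sample point, and let $H'$ be the total cost of the other clusters. We can dissolve those clusters and add to $Q$ another $j$ points within distance $R$ of $c$. The result is feasible, so optimality requires

$$H'\le jR^2. \tag{10}$$

On the other hand, the other clusters fuse at least $\ell=\binom q2-\binom{q-j}2\sim jq$ pairs. Define $q'$ by $q'(q'-1)=2\ell$. Then $\log^3m\le q'=o(m)$ for large $m$, and Proposition 3.2(a), applied with $\ell$ in place of $L$, gives

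$$H'\ge[1-o(1)]\min_{0\le\vartheta\le1}\Big[\vartheta^{\beta/2}E(q'/q)^\beta+\tfrac12(1-\vartheta)^\beta\Gamma(\ell)\Big].$$

The two coefficients satisfy

$$\frac{E(q'/q)^\beta}{jr^2}\asymp\Big(\frac qj\Big)^{1-\beta/2}\to\infty,\qquad \frac{\Gamma(\ell)}{2jr^2}\sim j^{2/d}\frac q{q_*}.$$

Along any subsequence on which $H'/(jr^2)$ is bounded, the minimizing $\vartheta$ must tend to 0. Hence

$$\liminf\frac{H'}{jr^2}\ge\liminf\frac q{q_*}. \tag{11}$$

Proposition 2.2(b) gives $R\sim r$, so (10) and (11) conflict.

Now suppose $\limsup q/q_*<1$ and that a trimmed partition is optimal along a subsequence. By Proposition 3.2(b) and (c), the mean $c$ of its cluster satisfies $p(c)\to M$. We may therefore assume that $c$ converges. The cluster consists of $q$ points nearest to $c$, or else an exchange would lower the loss. Its farthest member lies at distance $[1+o(1)]r$. Releasing that member saves at least $[1-o(1)]r^2$ and loses $q-1$ pairs.

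Let $A$ be the complement of a small rational ball with the limit of $c$ in its interior. Since $q=O(m^{2/3})$, Proposition 2.3 supplies $q-1$ disjoint pairs of singletons in $A$. Fusing them costs at most $[1+o(1)](I/I_A)^{2/d}(q/q_*)r^2$. For a small enough ball this is less than the saving, which contradicts optimality. ∎

### 8.7 Proposition 4.2

Let $W_n$ be the minimum of $W$ over subsets of size $n$. As in (4),

$$\frac{W_n}m=\inf_c\int_0^\infty\Big[\frac nm-\frac{\nu(B(c,s))}m\Big]_+2s\,ds .$$

Suppose $n/m\to b\in(0,1)$, and choose a ball $B_0$ with $P(B_0)>\max\{b,1-b/2\}$. For large $m$, a center at distance $z$ from $B_0$ makes both this integral and its population version at least $bz^2/2$. Centers in $B_0$ give bounded values. Both infima may thus be restricted to a fixed bounded set of centers, for which the integrands vanish beyond a fixed value of $s$. Proposition 2.1(a) gives uniform convergence of the integrands, so $W_n/m\to\varphi(b)$. This limit is positive by Proposition 2.2(a).

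The best trimmed partition has cost per pair $\mu=W_q/L\sim2\varphi(a)/(a^2m)$. Fix $\epsilon>0$. We claim that for some $\epsilon'>0$ and all large $m$,

$$W_n\ge(1+\epsilon')\mu\binom n2\qquad\text{whenever }\log^2m\le n\le(1-\epsilon)q .$$

It suffices to examine sequences with $n/m\to b\in[0,a)$. If $b>0$, the ratio $W_n/[\mu\binom n2]$ has a limit above 1 by hypothesis. If $b=0$, Proposition 2.2(a) bounds the ratio below by a positive multiple of $(n/m)^{\beta-2}$, which tends to infinity. The claim follows.

Clusters smaller than $\log^2m$ contain at most $m\log^2m=o(L)$ pairs. If no cluster exceeded $(1-\epsilon)q$, the total cost would therefore exceed $W_q$. Hence the largest cluster $Q$ of an optimal partition has at least $[1-o(1)]q$ members. As before, $|Q|\ge q$ forces the partition to be trimmed.

If $|Q|=q-j$ with $1\le j=o(q)$, the derivations of (10) and (11) remain valid. Since $W(Q)=O(m)$, the argument with $B_0$ shows that the mean of $Q$ is bounded and that $R=O(1)$. Now $r\asymp1$ and $q/q_*\to\infty$, so (10) and (11) conflict. ∎

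### 8.8 Proposition 5.1

We have $DD^t=m\,\mathrm{Id}-\mathbf 1\mathbf 1^t$, and the MM update preserves the mean of the centroids. Its normal equations therefore read

$$u_{n+1,i}=\frac{x_i+\rho_n(m-\deg i)\,u_{n,i}+\rho_n\sum_{j\sim i}u_{n,j}}{1+\rho_nm}, \tag{12}$$

where degrees and adjacency refer to the active graph of $U_n$. The right side is a convex combination.

Put $t=t_{2L}$ and $b=\lfloor1/\epsilon\rfloor+1$. Start from singleton groups, and repeatedly merge two groups whose convex hulls lie within distance $t$. By induction, a group of $n$ points has diameter at most $(n-1)t$. The first group to exceed size $b$ would have at most $2b$ members. It would contain a point with $b$ other points within distance $2bt$. Even at the largest allowed $L$, the expected number of such points is $O(m^{1-\epsilon b})\to0$. We may thus assume that every final group has at most $b$ members.

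Each of the $[2+o(1)]L$ pairs of length at most $t$ lies within a group. Groups of size at least three contain at most $T(bt)=O(L^2m^{-1}\log^2m)=o(L)$ pairs. Hence at least $L$ groups have exactly two members, and each of these has diameter at most $t$.

Suppose each centroid lies in the convex hull of its own group, as is true at $U_0=X$. Then at least $L$ pairs of centroids are within distance $t$, while centroids from different groups are farther apart. Every active edge lies within a group, and (12) preserves the supposition. It therefore holds for all iterates and their limit points. In particular, every cluster lies within a group.

All but $o(L)$ active edges are groups of size two. Summing (3) over them and applying Proposition 2.3 gives $2h_{\rho,k}(U)\ge[1-o(1)]\Lambda E$. Proposition 3.2(a) and the bound $\Psi\le1$ finish the proof. ∎

### 8.9 Proposition 5.2

For (a), let $Y,Y'$ be drawn from a distribution on one group and $Z,Z'$ from a distribution on another, all independently. Then

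$$\|\mathbb EY-\mathbb EZ\|^2=\mathbb E\|Y-Z\|^2-\tfrac12\mathbb E\|Y-Y'\|^2-\tfrac12\mathbb E\|Z-Z'\|^2\ge\sigma-1>1 .$$

Thus the convex hulls of the groups have diameter at most 1 and lie more than 1 apart. There are exactly $L$ within-group pairs, so the induction based on (12) applies.

For (b), consider any feasible partition. Let $w(C)$ and $v(C)$ count the within-group and between-group pairs in a cluster $C$. Each point has $n-1$ partners in its group, so

$$w(C)\le|C|(n-1)/2,\qquad v(C)\ge|C|(|C|-n)/2 .$$

By (2), the cost of the partition exceeds that of the true partition by at least

$$\sigma\sum_C\frac{v(C)}{|C|}-\frac1n\Big[L-\sum_Cw(C)\Big]-\sum_Cw(C)\Big(\frac1n-\frac1{|C|}\Big)_+. \tag{13}$$

Suppose first that all clusters have size at most $q$. Feasibility gives

$$L-\sum_Cw(C)\le\sum_Cv(C)\le q\sum_C\frac{v(C)}{|C|},$$

and the bounds on $w$ and $v$ give

$$w(C)\Big(\frac1n-\frac1{|C|}\Big)_+\le\frac{n-1}n\cdot\frac{v(C)}{|C|}.$$

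Hence (13) is at least $(\sigma-\sigma_0)\sum_Cv(C)/|C|$. This is positive unless every $v(C)$ vanishes, in which case feasibility forces the true partition.

If some cluster $C$ has size greater than $q$, dissolve all the others. This preserves feasibility and does not raise the cost. Since $q>n$, expression (13) becomes

$$(\sigma-1)\frac{v(C)}{|C|}+\frac{|C|-1}2-\frac Ln\ \ge\ \frac{(\sigma-\sigma_0)(q-n)}2>0 .$$

For (c), let $f_1,\dots,f_{m+K}$ be an orthonormal basis. If point $i$ belongs to group $g$, put $x_i=(f_i+\sqrt{\sigma-1}\,f_{m+g})/\sqrt2$. Squared distances equal 1 within groups and $\sigma$ between groups. Merge $q/n$ whole groups and dissolve the rest. This partition is feasible, and by (2) its cost minus that of the true partition is $(\sigma-\sigma_0)(q-n)/2<0$. ∎

## References

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998.

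M. Biskup, L. Chayes, and R. Kotecký. On the formation/dissolution of equilibrium droplets. *Europhysics Letters*, 60, 2002.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

S. Chatterjee and M. Harel. Localization in random geometric graphs with too many edges. *Annals of Probability*, 48, 2020.

E. C. Chi and K. Lange. Splitting methods for convex clustering. *Journal of Computational and Graphical Statistics*, 24, 2015.

J. A. Cuesta-Albertos, A. Gordaliza, and C. Matrán. Trimmed $k$-means: an attempt to robustify quantizers. *Annals of Statistics*, 25, 1997.

A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *Journal of Machine Learning Research*, 25, 2024.

S. Fortunato and M. Barthélemy. Resolution limit in community detection. *Proceedings of the National Academy of Sciences*, 104, 2007.

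T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: an algorithm for clustering using convex fusion penalties. In *International Conference on Machine Learning*, 2011.

A. Landeros, O. H. Madrid Padilla, H. Zhou, and K. Lange. Extensions to the proximal distance method of constrained optimization. arXiv:2009.00801, 2020.

F. Lindsten, H. Ohlsson, and L. Ljung. Just relax and come clustering! A convexification of $k$-means clustering. Technical report, Linköping University, 2011.

D. Pollard. Strong consistency of $k$-means clustering. *Annals of Statistics*, 9, 1981.

P. Radchenko and G. Mukherjee. Convex clustering via $\ell_1$ fusion penalization. *Journal of the Royal Statistical Society, Series B*, 79, 2017.

P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79, 1984.

S. Yagishita and J. Gotoh. Pursuit of the cluster structure of network lasso: recovery condition and non-convex extension. arXiv:2012.07491, 2021.
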